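# Stochastic Galerkin saddle point systems with lognormal coefficients: instability of equal-order chaos and a sharp degree condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Galerkin mixed methods for Darcy flow normally use one polynomial chaos space for both flux and pressure. We show that, for lognormal permeability, this choice is exponentially unstable in the energy norms. We consider lowest-order Raviart–Thomas elements, Hermite chaos of total degree $n$ for the flux and $d$ for the pressure, and a continuous log-permeability with maximal standard deviation $\sigma$. The fine-mesh limit of the inf-sup constant is determined exactly, and depends only on $n$, $d$ and $\sigma$. For $n=d\to\infty$ its square is asymptotic to $16\pi\sigma\sqrt d\,e^{-4\sigma\sqrt d}$. If $\sqrt{n+1}\ge\sqrt d+\sigma$, its square is at least $1/e$. The constant $1/e$ is optimal and the degree gap is optimal to leading order. Up to shape-regularity constants, the same bounds hold on all meshes that resolve the coefficient.

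We also prove that, on a fixed and sufficiently fine mesh, every block-diagonal preconditioner that is uniformly robust over the samples loses robustness in $d$ under equal-order Galerkin projection. A two-layer example with deterministic data shows that the equal-order pressure can diverge in the energy norm.

**Key words.** saddle point matrices, inf-sup condition, preconditioning, stochastic Galerkin method, lognormal random field, Charlier polynomials

**AMS subject classifications.** 35R60, 65C20, 65F08, 65N12, 65N30

## 1. Introduction

A mixed finite element discretization of Darcy flow, with a permeability that depends on random parameters $\xi$, produces a family of matrices

$$C(\xi)=\begin{bmatrix}A(\xi)&B^\top\\ B&0\end{bmatrix}.\tag{1.1}$$

With $K(\xi)=BA(\xi)^{-1}B^\top$ and $P_S(\xi)=\operatorname{diag}(A(\xi),K(\xi))$, the eigenvalues of $P_S^{-1}C$ belong to $\{1,(1\pm\sqrt5)/2\}$ [14]. Thus all samples are well-posed, with the same constants, in the energy norms defined by $A$ and $K$. A stochastic Galerkin (SG) method replaces the family (1.1) by its projection $\widehat C$ onto polynomials in $\xi$. We ask when $\widehat C$ inherits this stability.

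If the permeability is uniformly bounded above and away from zero, it suffices to use the same polynomials for both fields [2, 3, 4]. Powell and Ullmann [15] adopt this equal-order discretization for lognormal permeability and analyze Schur complement and augmented preconditioners for it. They observe that its inf-sup constant in unweighted norms equals the deterministic one. However, the well-posedness theory they quote, and their bound for the ideal augmented preconditioner [15, Theorem 5.1], need uniform bounds on the coefficient [15, (2.10)]. A lognormal field has no such bounds.

One might hope to remove that hypothesis by weighting the norms. We show that this is impossible, and we determine how much the flux space must be enlarged instead. The answer is given by the function

$$\Phi_{n,d}(s):=\min_{p\ne0,\ \deg p\le d}\ \frac{\sum_{k=0}^{n}p(k)^2\,s^{2k}/k!}{\sum_{k=0}^{\infty}p(k)^2\,s^{2k}/k!},\qquad n\ge d,\quad s>0,\tag{1.2}$$

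where $p$ is a univariate polynomial and $\Phi_{n,d}(0):=1$. Let the log-permeability be continuous in space, with maximal standard deviation $\sigma>0$. We prove that the squared energy inf-sup constant, for flux degree $n$ and pressure degree $d$, tends to $\Phi_{n,d}(\sigma)$ under mesh refinement. The number of parameters, the correlation structure and the domain play no further role. We then show that

$$\Phi_{d,d}(\sigma)\sim16\pi\sigma\sqrt d\,e^{-4\sigma\sqrt d}\qquad(d\to\infty),\tag{1.3}$$

whereas $\Phi_{n,d}(\sigma)\ge1/e$ whenever

$$\sqrt{n+1}\ge\sqrt d+\sigma .\tag{1.4}$$

The gap $n-d\approx\sigma^2+2\sigma\sqrt d$ in (1.4) cannot be reduced by a fixed fraction. Moreover, no enrichment of the flux space helps if its divergence remains in the pressure space.

We know of no earlier determination of this inf-sup constant. Mixed methods with lognormal coefficients are analyzed sample by sample in [7], and SG mixed methods for a log-transformed equation in [19]. For the lognormal SG Stokes problem, discrete stability is assumed in [13]. For the primal formulation, SG approximations are optimal in the energy norm, and weighted theories are developed in [5, 6]. The closest negative result is due to Mugler and Starkloff [12], who show that primal SG approximations need not converge in the unweighted norm. The instability found here occurs in the energy norm itself. Raising one degree to gain stability is familiar from Taylor–Hood elements and from generalized sampling [1].

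**1.1. Outline.** Section 2 introduces the discretization. Section 3 reduces the inf-sup constant to (1.2), which is analyzed in Section 4. Section 5 treats preconditioners and error bounds, and Section 6 contains examples.

## 2. Stochastic steady-state diffusion problem

**2.1. Mixed formulation.** Let $D\subset\mathbb R^2$ be a bounded, connected Lipschitz polygon. We consider

$$T^{-1}q+\nabla u=0,\qquad\nabla\cdot q=f\quad\text{in }D,$$

with $u$ prescribed on a nonempty union of sides $\partial D_D$ and zero normal flux elsewhere. The data are deterministic, and

$$T(x,\xi)=\exp\big(\mu(x)+a(x)\cdot\xi\big),\qquad\sigma:=\sup_x|a(x)|>0,$$

where $\xi\in\mathbb R^M$ is standard Gaussian with density $\rho$. Unless stated otherwise, $\mu$ and $a$ are continuous on $\overline D$. The coefficient in [15, (2.16)–(2.18)] has this form, with $a_i=\sigma_G\sqrt{\lambda_i}k_i$, $\mu=|a|^2/2-\log t_0$ and $\sigma\le\sigma_G$.

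We write $\langle\cdot\rangle$ for expectation, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$. Let $V_h=RT_0$, with the no-flow condition imposed, and $W_h=P_0$, on a shape-regular family of triangulations with mesh size $h$. Finite element functions are identified with their coefficient vectors. The matrices $A(\xi)$ and $B$ represent $(T^{-1}q,r)$ and $b(r,v)=-(\nabla\cdot r,v)$.

Let $S_d$ be the space of polynomials in $\xi$ of total degree at most $d$. The SG method uses

$$(V_h\otimes S_n)\times(W_h\otimes S_d),\qquad n\ge d,$$

and [15] is the case $n=d$. For a matrix function $Y(\xi)$, we denote by $\widehat Y$ the matrix of the form $\langle v^\top Yw\rangle$ on the appropriate spaces. Since $n\ge d$, the matrix $\widehat C$ is nonsingular.

**2.2. Energy norms.** Set $\|r\|_A^2=\langle(T^{-1}r,r)\rangle$ and $\|v\|_K^2=\langle v^\top Kv\rangle$. We call $g\in L^2(D)^2$ a *gradient* of $v\in W_h$ if $b(r,v)=(g,r)$ for all $r\in V_h$. For any such $g$,

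$$v^\top K(\xi)v=\max_{r\in V_h}\frac{b(r,v)^2}{(T^{-1}r,r)}\le(Tg,g).\tag{2.1}$$

Thus $\|v\|_K^2$ is the discrete form of $\langle(T\nabla v,\nabla v)\rangle$, and $\langle b(r,v)\rangle\le\|r\|_A\|v\|_K$. For a space $\mathcal V$ of $V_h$-valued functions of $\xi$ with finite energy, define

$$\beta_h(\mathcal V,d):=\inf_{v\in W_h\otimes S_d}\ \sup_{r\in\mathcal V}\frac{\langle b(r,v)\rangle}{\|r\|_A\|v\|_K},\qquad\beta_h(n,d):=\beta_h(V_h\otimes S_n,d).$$

Zero is excluded in all such quotients. The eigenvalues of $\widehat K^{-1}\widehat B\widehat A^{-1}\widehat B^\top$ are at most one, and the smallest is $\beta_h(n,d)^2$. So $\beta_h$ compares the Schur complement of the Galerkin matrix with the Galerkin matrix of the Schur complement.

**2.3. Orthogonal polynomials.** We need two classical facts. First, the orthonormal univariate Hermite polynomials satisfy

$$\psi_d(\xi)=\Big(\frac2{\pi d}\Big)^{1/4}e^{\xi^2/4}\Big[\cos\big(\xi\sqrt d-\tfrac{d\pi}2\big)+o\big(e^{|\operatorname{Im}\xi|\sqrt d}\big)\Big]\tag{2.2}$$

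locally uniformly in $\mathbb C$ [17, §8.22].

Second, let $p_d$ be orthonormal for a weight $w$, with $(\xi-c)p_d=\alpha_{d+1}p_{d+1}+\alpha_dp_{d-1}$ and $\alpha_d/\sqrt d\to1$. Iterating the recurrence shows that the moments of $\xi/\sqrt d$ under $p_d^2w$ tend to those of the arcsine law on $[-2,2]$. Hence, for either sign and $0<\varepsilon<2$,

$$\lim_{d\to\infty}\int_{\pm\xi>(2-\varepsilon)\sqrt d}p_d^2\,w\,d\xi>0.\tag{2.3}$$

This applies in particular to $\psi_d$.

## 3. The inf-sup constant

**3.1. The pointwise problem.** We first freeze the spatial variable.

**Lemma 3.1.** *The function $\Phi_{n,d}$ is nonincreasing. For every $M\ge1$ and $a\in\mathbb R^M$,*

$$\min_{v\in S_d}\max_{z\in S_n}\frac{\langle vz\rangle^2}{\langle e^{a\cdot\xi}v^2\rangle\langle e^{-a\cdot\xi}z^2\rangle}=\Phi_{n,d}(|a|).$$

*Proof.* Multiplying the $k$th term of both sums in (1.2) by a positive nondecreasing function of $k$ cannot increase the quotient. This gives monotonicity in $s$. Replacing $p(k)$ by $kp(k-1)$ moves the $k$th term to position $k+1$ and multiplies it by $s^2(k+1)$. Therefore

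$$\Phi_{n+1,d+1}(s)\le\Phi_{n,d}(s).\tag{3.1}$$

The case $a=0$ is trivial. Let $M=1$ and $a=s>0$. The polynomials $z_k=e^{-s^2/4}\psi_k(\xi+s)$ form an orthonormal basis of $L^2(e^{-s\xi}\rho)$. Hence

$$\max_{z\in S_n}\frac{\langle vz\rangle^2}{\langle e^{-s\xi}z^2\rangle}=\sum_{k\le n}\langle vz_k\rangle^2,\qquad\langle e^{s\xi}v^2\rangle=\sum_{k\ge0}\langle vz_k\rangle^2,$$

the second identity being Parseval's for $e^{s\xi}v$. Write $k^{\underline j}=k(k-1)\cdots(k-j+1)$ and $v=\sum_{j\le d}v_j\sqrt{j!}\,\psi_j$. Taylor's formula and $\psi_k'=\sqrt k\,\psi_{k-1}$ give

$$\langle vz_k\rangle=e^{-s^2/4}\frac{s^k}{\sqrt{k!}}\,p(k),\qquad p(k)=\sum_{j\le d}v_js^{-j}k^{\underline j}.$$

The map $v\mapsto p$ is a bijection on polynomials of degree at most $d$, which proves the claim for $M=1$.

In general, an orthogonal change of $\xi$ preserves $S_d$, $S_n$ and $\rho$, so we may take $a=(s,0,\dots,0)$. Expand $v$ and $z$ in Hermite polynomials of $\xi_2,\dots,\xi_M$. All three forms decouple, and a component of degree $j\le d$ gives the univariate problem with degrees $n-j$ and $d-j$. By (3.1), the minimum occurs at $j=0$. ∎

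Define $J(x):S_d\to S_n$ by $\langle T(x)^{-1}(J(x)v)z\rangle=\langle vz\rangle$ for all $z\in S_n$. Then $J(x)v$ attains the maximum in Lemma 3.1, so

$$\langle v\,J(x)v\rangle=\langle T(x)^{-1}(J(x)v)^2\rangle\ge\Phi_{n,d}(\sigma)\,\langle T(x)v^2\rangle.\tag{3.2}$$

To compare different points, put

$$\delta(x,y):=|\mu(x)-\mu(y)|+2(\sigma+\sqrt n)\,|a(x)-a(y)|,\qquad\delta_h:=\sup_{|x-y|\le2h}\delta(x,y).$$

**Lemma 3.2.** *For $z\in S_n$ and $\epsilon,\epsilon'\in\{-1,1\}$,*

$$\big\langle(T(x)/T(y))^{\epsilon}\,T(y)^{\epsilon'}z^2\big\rangle\le e^{\delta(x,y)}\langle T(y)^{\epsilon'}z^2\rangle.$$

*Proof.* For any $a'\in\mathbb R^M$ we have $\langle e^{a'\cdot\xi}z^2\rangle=e^{|a'|^2/2}\langle z(\cdot+a')^2\rangle$. The operator $c\cdot\nabla_\xi$ has $L^2_\rho$-norm $|c|\sqrt n$ on $S_n$. Its exponential is translation by $c$, which therefore has norm at most $e^{|c|\sqrt n}$. Take $a'=\epsilon'a(y)$ and $c=\epsilon(a(x)-a(y))$, and note that $(|a'+c|^2-|a'|^2)/2\le2\sigma|c|$. ∎

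**3.2. The finite element problem.**

**Theorem 3.3.** *Let $n\ge d\ge0$ and $\Phi=\Phi_{n,d}(\sigma)$. There is a constant $c_0>0$, depending only on shape regularity, such that on every mesh*

$$c_0e^{-2\delta_h}\Phi\le\beta_h(n,d)^2\le c_0^{-1}e^{2\delta_h}\Phi.\tag{3.3}$$

*For fixed $n$, $d$ and $T$,*

$$\lim_{h\to0}\beta_h(n,d)^2=\Phi.\tag{3.4}$$

*If $\mathcal V_h$ are any flux spaces with $\nabla\cdot\mathcal V_h\subset W_h\otimes S_n$, then $\beta_h(\mathcal V_h,d)^2$ obeys the upper bound in (3.3), and $\limsup_{h\to0}\beta_h(\mathcal V_h,d)^2\le\Phi$.*

*Proof.* Let $\varphi_i$ be the basis function of $V_h$ with unit flux through edge $i$, and let $y_i$ be the midpoint of that edge. On either adjacent triangle $\tau$ there is $\chi_i\in RT_0(\tau)$, extended by zero, with $(\chi_i,\varphi_j)=\delta_{ij}$. By scaling, $\|\varphi_i\|,\|\chi_i\|\le C_1$, where $C_1$ depends only on shape regularity. At most three functions of each family are nonzero on a triangle. Put $c_0=(9C_1^4)^{-1}$.

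*Lower bound in (3.3).* Given $v\in W_h\otimes S_d$, let $v_i=b(\varphi_i,v)\in S_d$. Then $\sum_iv_i\chi_i$ is a gradient of $v$. Set

$$r=\sum_i\varphi_i\,J(y_i)v_i,\qquad E=\langle b(r,v)\rangle=\sum_i\langle v_i\,J(y_i)v_i\rangle.$$

By (2.1), Lemma 3.2 and (3.2),

$$\|r\|_A^2\le3C_1^2e^{\delta_h}E,\qquad\|v\|_K^2\le3C_1^2e^{\delta_h}\sum_i\langle T(y_i)v_i^2\rangle\le3C_1^2e^{\delta_h}E/\Phi.$$

This proves the lower bound.

*Lower bound in (3.4).* Let $g=\sum_ig_i\varphi_i$ be the gradient of $v$ that lies in $V_h\otimes S_d$. Set $r=\sum_i\varphi_iJ(y_i)g_i$ and $\tilde r(x)=J(x)g(x)$, with $J$ acting componentwise. By (3.2) and (2.1),

$$E:=\langle(g,\tilde r)\rangle=\|\tilde r\|_A^2\ge\Phi\,\langle(Tg,g)\rangle\ge\Phi\,\|v\|_K^2.$$

Since $g_i=(g,\chi_i)$, we have $\sum_ig_i^2\le3C_1^2\|g\|^2$. Uniform continuity of $J$ then gives $\langle\|r-\tilde r\|^2\rangle=o(1)\langle\|g\|^2\rangle$, uniformly in $v$. On the fixed space $S_n$, the norms with weights $1$ and $T(x)^{\pm1}$ are equivalent uniformly in $x$. Hence $\langle b(r,v)\rangle=\langle(g,r)\rangle$ and $\|r\|_A^2$ both equal $(1+o(1))E$. It follows that $\liminf_{h\to0}\beta_h(n,d)^2\ge\Phi$.

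*Upper bounds.* Choose $x_0\in\overline D$ with $|a(x_0)|=\sigma$ and write $T_0=T(x_0)$. By Lemma 3.1, there is $v_0\in S_d$ such that $z=J(x_0)v_0$ satisfies

$$\langle T_0v_0^2\rangle=1,\qquad\langle T_0^{-1}z^2\rangle=\Phi.$$

Let $\phi\in W_h$ have a gradient $g$, and let $r_0\in V_h$. Suppose that $\delta(x,x_0)\le\delta$ on the supports of $g$ and $r_0$. For $r\in\mathcal V_h$, the function $(g,r)=b(r,\phi)$ belongs to $S_n$. The definition of $J$, the Cauchy–Schwarz inequality and Lemma 3.2 give

$$\langle b(r,\phi v_0)\rangle=\langle(g,r)\,T_0^{-1}z\rangle\le\|r\|_A\Big(\int_D|g|^2\langle TT_0^{-2}z^2\rangle\,dx\Big)^{1/2}\le e^{\delta/2}\Phi^{1/2}\|g\|\,\|r\|_A.$$

Testing instead with the nonpolynomial flux $T_0v_0r_0$ gives

$$\|\phi v_0\|_K\ge\frac{|(g,r_0)|}{\|T_0v_0r_0\|_A}\ge e^{-\delta/2}\frac{|(g,r_0)|}{\|r_0\|}.$$

Consequently,

$$\beta_h(\mathcal V_h,d)^2\le e^{2\delta}\,\Phi\,\frac{\|g\|^2\|r_0\|^2}{(g,r_0)^2}.\tag{3.5}$$

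For (3.3), let $\phi$ be the indicator of a triangle $\tau$ containing $x_0$. Take $g=\sum_ib(\varphi_i,\phi)\chi_i$, with the $\chi_i$ of its edges supported in $\tau$, and let $r_0$ be the basis function of one of these edges. Then $\|g\|\le3C_1$, $|(g,r_0)|=1$, and we may take $\delta=\delta_h$.

For the limit, fix $\delta>0$ and a nonzero $\zeta\in C_c^\infty(D)$ supported where $\delta(x,x_0)<\delta$. Let $\phi$ be the elementwise average of $\zeta$, so that $g=\nabla\zeta$ is a gradient of $\phi$. Let $r_0$ be the Raviart–Thomas interpolant of $g$. The support condition holds for small $h$, and the last factor in (3.5) tends to one. Now let $\delta\to0$. ∎

We say that a mesh *resolves the coefficient* if $\delta_h\le1$. For fixed Lipschitz $\mu$ and $a$, this holds once $h\sqrt{n+1}$ is small enough.

**Remark 3.4.** Without spatial discretization, take fluxes in $L^2(D)^2\otimes S_n$, pressures in $H^1(D)\otimes S_d$ vanishing on $\partial D_D$, and $b(r,v)=(r,\nabla v)$. The test function $J(x)\nabla v$ shows that the squared energy inf-sup constant is at least $\Phi_{n,d}(\sigma)$. Here $\mu$ and $a$ need only be bounded and measurable.

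## 4. The degree condition

Throughout this section $s>0$ and

$$\theta=s^2,\qquad m=n-d,\qquad\Lambda=s^2+2s\sqrt d.$$

For $s=\sigma$, condition (1.4) reads $m+1\ge\Lambda$. Let $\mathbb E_y$ denote expectation over a Poisson variable $k$ with mean $y$. Then

$$\Phi_{n,d}(s)=\min_p\ \mathbb E_\theta[p^2\mathbf 1_{k\le n}]\,/\,\mathbb E_\theta[p^2].$$

**4.1. Location of the transition.** We use the standard Charlier expansion.

**Lemma 4.1.** *The map $p\mapsto F$, where $F(y)=\mathbb E_y[p]$, is a bijection on polynomials of degree at most $d$, and*

$$\mathbb E_y[p^2]=\sum_{j\le d}\frac{y^j}{j!}F^{(j)}(y)^2.\tag{4.1}$$

*The monic orthogonal polynomial of degree $j$ for $\mathbb E_y$ has squared norm $j!\,y^j$.*

*Proof.* The map sends $k^{\underline j}$ to $y^j$. Expand $\ell_t(k)=e^{-t}(1+t/y)^k=\sum_jc_j(k)t^j/j!$. The polynomial $c_j$ has degree $j$ and leading coefficient $y^{-j}$. The identities $\mathbb E_y[\ell_t\ell_{t'}]=e^{tt'/y}$ and $\mathbb E_y[p\ell_t]=F(y+t)$ give $\mathbb E_y[c_ic_j]=\delta_{ij}\,j!\,y^{-j}$ and $\mathbb E_y[pc_j]=F^{(j)}(y)$. ∎

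**Theorem 4.2.** *If $m+1>\Lambda$, then*

$$1-\Phi_{n,d}(s)\le e^{-\Lambda}\Big(\frac{e\Lambda}{m+1}\Big)^{m+1}.\tag{4.2}$$

*If $0\le m\le\Lambda$, then*

$$\Phi_{n,d}(s)\le e\sqrt{d+1}\,\exp\Big(-\frac{(\Lambda-m)^2}{8\Lambda}\Big).\tag{4.3}$$

*Proof.* For $z>0$,

$$\mathbb E_\theta[p^2z^k]=e^{(z-1)\theta}\,\mathbb E_{z\theta}[p^2].\tag{4.4}$$

Let $|F|_\theta^2$ denote the right side of (4.1) at $y=\theta$. Then $|F'|_\theta\le\sqrt{d/\theta}\,|F|_\theta$, and so $|F(\cdot+t\theta)|_\theta\le e^{ts\sqrt d}|F|_\theta$ for $t\ge0$. By (4.4) and (4.1),

$$\mathbb E_\theta[p^2(1+t)^k]\le e^{t\theta}(1+t)^d\,|F(\cdot+t\theta)|_\theta^2\le(1+t)^de^{t\Lambda}\,\mathbb E_\theta[p^2].$$

Markov's inequality gives $1-\Phi_{n,d}(s)\le(1+t)^{-m-1}e^{t\Lambda}$. Choosing $1+t=(m+1)/\Lambda$ proves (4.2).

For (4.3), let $0\le t\le1/2$ and $z=1-t$, and choose $p$ with $F(y)=(y-z\theta)^d$. By (4.4) and (4.1),

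$$\mathbb E_\theta[p^2\mathbf 1_{k\le n}]\le z^{-n}\,\mathbb E_\theta[p^2z^k]=z^{-m}e^{-t\theta}\,d!\,\theta^d.$$

Taylor's formula and the Cauchy–Schwarz inequality give $F(\theta+\alpha s)^2\le e^{\alpha^2}|F|_\theta^2$ for real $\alpha$. With $\alpha=\sqrt d-ts$, this reads

$$\mathbb E_\theta[p^2]\ge\theta^dd^d\exp\big(-d+2ts\sqrt d-t^2\theta\big).$$

Now use $d!\,e^d/d^d\le e\sqrt{d+1}$, $-\log z\le t+t^2$ and $m,\theta\le\Lambda$. We obtain

$$\Phi_{n,d}(s)\le e\sqrt{d+1}\,\exp\big(-t(\Lambda-m)+2t^2\Lambda\big).$$

Take $t=(\Lambda-m)/(4\Lambda)$. ∎

Fix $0<\varepsilon<1$, and let $\Lambda\to\infty$ with $s$ bounded away from zero. Since $\sqrt d\le\Lambda/(2s)$, Theorem 4.2 shows that $\Phi_{n,d}(s)\to0$ if $m\le(1-\varepsilon)\Lambda$, and $\Phi_{n,d}(s)\to1$ if $m\ge(1+\varepsilon)\Lambda$. Both limits are approached exponentially in $\Lambda$. This covers large degree as well as large variance.

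**4.2. A uniform bound at the threshold.** Estimate (4.2) says nothing when $m+1=\Lambda$. To reach this case we bound the smallest eigenvalue by a determinant. Let $X$ be the smallest point of the Laguerre ensemble, which has density proportional to

$$\prod_{i<j}(x_j-x_i)^2\prod_ix_i^me^{-x_i},\qquad0<x_0<\dots<x_d.\tag{4.5}$$

Put $\Delta(\theta)=\Pr(X>\theta)$. The determinant in the next proof is a gap probability of Johansson's Charlier ensemble [10]. Its identification with $\Delta$ also follows from [10, 18], but the direct calculation is short.

**Lemma 4.3.** $\ \Phi_{n,d}(s)^{d+1}\le\Delta(\theta)\le\Phi_{n,d}(s)$.

*Proof.* Let $\Gamma$ be the matrix of the form $\mathbb E_\theta[p\tilde p\,\mathbf 1_{k\le n}]$ in an $\mathbb E_\theta$-orthonormal basis. Its $d+1$ eigenvalues lie in $(0,1]$, and the smallest is $\Phi_{n,d}(s)$. It therefore suffices to show that $\det\Gamma=\Delta(\theta)$.

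Use the two bases $p_i=k^{\underline i}$ and $\tilde p_j=(n-k+j)^{\underline j}$, for $0\le i,j\le d$. Their leading coefficients are $\pm1$, so Lemma 4.1 gives $\det(\mathbb E_\theta[p_i\tilde p_j])=\pm\prod_jj!\,\theta^j$. Also,

$$\mathbb E_\theta[p_i\tilde p_j\mathbf 1_{k\le n}]=e^{-\theta}\sum_{k=i}^n\frac{\theta^k\,(n-k+j)!}{(k-i)!\,(n-k)!}=\frac{\theta^i}{(n-i)!}\int_\theta^\infty x^{n-i}(x-\theta)^je^{-x}\,dx,$$

as one checks by substituting $x=\theta+y$ and expanding. In the quotient of the two determinants the powers of $\theta$ cancel. By Andréief's identity (the integral form of the Cauchy–Binet formula), $\det\Gamma$ is then a multiple of the integral of (4.5) over $x_0>\theta$, with a factor independent of $\theta$. By (4.2), $\det\Gamma\to1$ as $\theta\to0$, which fixes the factor. ∎

We need the following result of Tracy and Widom [18, Theorem 3]. *Let the letters $0,\dots,d$ arrive according to independent Poisson processes of rate one. The probability that the word formed by time $\theta$ has no weakly increasing subsequence of length $m+1$ is $\Delta(\theta)$.* Thus $X$ has the law of the first time, $X_{m+1,d}$, at which such a subsequence exists.

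**Theorem 4.4.** *If $\sqrt{n+1}\ge\sqrt d+s$, then $\Phi_{n,d}(s)\ge1/e$. Equality holds for $n=d=0$ and $s=1$.*

*Proof.* We combine Hammersley's subadditivity argument [9] with the log-concavity principle behind Grünbaum's inequality [8].

First we show that $\mathbb EX\ge\theta$. By continuity we may assume $\Lambda<m+1$. For $j\ge1$, consider the alphabet $0,\dots,jd$. In successive stages $i=1,\dots,j$, wait for a new weakly increasing subsequence of length $m+1$ in the letters $(i-1)d,\dots,id$. The concatenation is weakly increasing. By the strong Markov property, the duration of each stage has the law of $X$. Hence

$$\mathbb EX_{j(m+1),jd}\le j\,\mathbb EX.$$

Let $\varepsilon<1$ be the right side of (4.2). Multiplying $m+1$, $d$ and $\theta$ by $j$ multiplies $\Lambda$ by $j$, and so replaces $\varepsilon$ by $\varepsilon^j$. Lemma 4.3 gives

$$\Pr\big(X_{j(m+1),jd}>j\theta\big)\ge(1-\varepsilon^j)^{jd+1}\to1\qquad(j\to\infty).$$

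Therefore $\mathbb EX\ge\theta$.

Next, the product of (4.5) with the indicator of $\{0<\theta<x_0<\dots<x_d\}$ is jointly log-concave in $(\theta,x)$. Marginals of log-concave functions are log-concave [16], so $\log\Delta$ is concave. The variable $\Delta(X)$ is uniform on $(0,1)$. Jensen's inequality now yields

$$\log\Phi_{n,d}(s)\ge\log\Delta(\theta)\ge\log\Delta(\mathbb EX)\ge\mathbb E\log\Delta(X)=-1.$$

Finally, $\Phi_{0,0}(s)=e^{-s^2}$. ∎

**4.3. Equal degrees.**

**Theorem 4.5.** *For fixed $s>0$, we have $\Phi_{d,d}(s)\sim16\pi s\sqrt d\,e^{-4s\sqrt d}$ as $d\to\infty$.*

*Proof.* A polynomial of degree at most $d$ is determined by its values at $0,\dots,d$. Lagrange interpolation expresses the numbers $p(k)s^k/\sqrt{k!}$ at $k=d+1+i$, $i\ge0$, in terms of those at $k=d-j$, $0\le j\le d$. Apart from column signs $(-1)^j$, the matrix of this map is

$$L_{ij}=\frac{s^{i+j+1}}{i!\,j!\,(i+j+1)}\sqrt{\frac{(d+1+i)!}{(d-j)!}},\qquad\text{and so}\qquad\Phi_{d,d}(s)^{-1}=1+\|L\|_2^2.\tag{4.6}$$

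Put $R=s\sqrt d$. Then $L_{ij}=Ry_iw_j/(i+j+1)$, where $y_i,w_j>0$ and

$$y_i^2=\frac{R^{2i}}{i!^2}\prod_{l=1}^{i+1}\Big(1+\frac ld\Big),\qquad w_j^2=\frac{R^{2j}}{j!^2}\prod_{l=0}^{j-1}\Big(1-\frac ld\Big).$$

For each of the sequences $y_i^2$, $w_i^2$ and $R^{2i}/i!^2$, the ratio of successive terms decreases in $i$, and it tends to $c^{-2}$ when $i/R\to c>0$. So, for fixed small $\varepsilon>0$, the indices with $|i-R|>\varepsilon R$ carry a fraction of each sum that is exponentially small in $R$. The corresponding rows and columns of $L$ have Frobenius norm $o(\|y\|_2\|w\|_2)$.

On the remaining indices, for large $d$, we have $R/(i+j+1)=\tfrac12+O(\varepsilon)$, and the two products equal $\exp(\pm s^2/2+O(\varepsilon))$. All entries of $L$ are positive, so entrywise bounds pass to the spectral norm. Letting $d\to\infty$ and then $\varepsilon\to0$ gives

$$\|L\|_2\sim\tfrac12\|y\|_2\|w\|_2\sim\tfrac12\sum_{i\ge0}\frac{R^{2i}}{i!^2}=\tfrac12I_0(2R)\sim\frac{e^{2R}}{4\sqrt{\pi R}},$$

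where $I_0$ is the modified Bessel function. Insert this in (4.6). ∎

**Remark 4.6.** The equal-order method conserves mass elementwise for every $\xi$, because the divergence of its flux space lies in $W_h\otimes S_d$. By Theorems 3.3 and 4.5, every flux space with this inclusion, polynomial or not, is exponentially unstable in the energy norms on resolving meshes. The stable pairs give up the inclusion and impose mass balance only against $S_d$.

## 5. Block-diagonal preconditioners

**5.1. A lower bound for equal degrees.** The instability is not caused by our choice of norms. Define

$$\sigma_h:=\max_\tau\ \max_{|\nu|=1}\ \min_{x\in\tau}\ a(x)\cdot\nu,$$

where $\tau$ runs over the triangles. Clearly $\sigma_h\to\sigma$ as $h\to0$.

**Theorem 5.1.** *Fix a mesh with $\sigma_h>0$. Let $P(\xi)=\operatorname{diag}(Y(\xi),Q(\xi))$ be measurable, symmetric positive definite and independent of $d$, with $\langle p^2\operatorname{tr}P\rangle<\infty$ for all polynomials $p$. Suppose that, for some $\kappa$ and almost all $\xi$, the eigenvalues of $P(\xi)^{-1}C(\xi)$ have moduli in $[\kappa^{-1},\kappa]$. Let $\lambda_d$ be the smallest modulus of an eigenvalue of $\widehat P^{-1}\widehat C$ when $n=d$. Then*

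$$\min(\lambda_{d-1},\lambda_d)\le\exp\big(-(\sigma_h-o(1))\sqrt d\,\big)\qquad(d\to\infty).$$

*Proof.* In the Loewner order, the hypothesis gives $C\le\kappa P$ and $P\le\kappa^2CP^{-1}C$. The diagonal blocks yield $A\le\kappa Y$ and $Q\le\kappa^2BY^{-1}B^\top$. Hence $Q\le\kappa^3K$.

Choose $\tau$ and $\nu$ attaining $\sigma_h$, and change variables orthogonally so that $\nu=(1,0,\dots,0)$. Let $\phi$ be the indicator of $\tau$, and let $\omega(\xi_1)>0$ be the conditional expectation of $\phi^\top Q\phi$ given $\xi_1$. Since $\phi$ has a gradient supported in $\tau$, (2.1) gives

$$\omega(\xi_1)\le c\,e^{\sigma_h\xi_1}\qquad\text{for }\xi_1\le0.\tag{5.1}$$

Let $\Pi_j$ be the $L^2_\rho$-projection onto $S_j$, and let $y=y(\xi_1)$ have polynomial growth. Then $\Pi_jy$ also depends only on $\xi_1$. Put $U=(0,\phi y)$ and $U_j=(0,\phi\,\Pi_jy)$. Because $B$ is deterministic, $\langle Z^\top CU_j\rangle=\langle Z^\top CU\rangle$ for every equal-order test function $Z$ of degree $j$. Taking the supremum over $\langle Z^\top PZ\rangle=1$, we obtain

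$$\lambda_j\,\langle\omega(\Pi_jy)^2\rangle^{1/2}\le\kappa\,\langle\omega y^2\rangle^{1/2}.\tag{5.2}$$

We now subtract consecutive projections, a standard device in the theory of mean convergence of orthogonal series (cf. [11]). Fix $0<\varepsilon<2$ and take

$$y=\psi_d(\xi_1)\,\mathbf 1\{\xi_1<-(2-\varepsilon)\sqrt d\}.$$

Then $(\Pi_d-\Pi_{d-1})y=\gamma_d\psi_d$, where $\gamma_d$ has a positive limit by (2.3). By (5.2),

$$\gamma_d\,\langle\omega\psi_d^2\rangle^{1/2}\le\kappa\,(\lambda_{d-1}^{-1}+\lambda_d^{-1})\,\langle\omega y^2\rangle^{1/2}.$$

Formula (2.2) on $[-1,1]$ and the Riemann–Lebesgue lemma give $\langle\omega\psi_d^2\rangle\ge c'd^{-1/2}$ for large $d$, with $c'>0$. On the other hand, (5.1) gives $\langle\omega y^2\rangle\le c\,e^{-(2-\varepsilon)\sigma_h\sqrt d}$. Since $\varepsilon$ is arbitrary, the result follows. ∎

The theorem covers both classical types of preconditioner. One is $P_S(\xi)$. The other is

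$$\operatorname{diag}\big(A+\gamma^{-1}B^\top N^{-1}B,\ \gamma N\big),\qquad\gamma(\xi)=\min_xT(x,\xi),$$

where $N$ is the pressure mass matrix. This is the natural lognormal version of the choice suggested by [15, Theorem 5.1], and that theorem, applied to each sample, verifies our hypothesis. Theorem 5.1 does not cover preconditioners whose defining norms change with $d$, such as an augmented one with $\gamma=\gamma(d)\to0$.

**5.2. Stable pairs.** Under the degree condition, preconditioners of Schur complement type do survive projection. Let $(q_h,u_h)$ be the sample-wise finite element solution. It has finite energy, since $A$, $K$ and $C^{-1}$ grow at most exponentially in $|\xi|$. Let $(q_{hn},u_{hd})$ be the SG solution, and write $|||(r,v)|||^2=\|r\|_A^2+\|v\|_K^2$.

**Corollary 5.2.** *Assume (1.4) and $\delta_h\le1$, and put $\eta=\frac12\big(\sqrt{1+4c_0e^{-3}}-1\big)$.*

*(a) If $\kappa^{-1}P_S(\xi)\le P(\xi)\le\kappa P_S(\xi)$ almost surely, then the eigenvalues of $\widehat P^{-1}\widehat C$ have moduli in $[\eta/\kappa,\ \kappa(1+\sqrt5)/2]$.*

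*(b) The SG solution satisfies*

$$|||(q_h-q_{hn},\,u_h-u_{hd})|||\le\Big(1+\frac{1+\sqrt5}{2\eta}\Big)\inf_{r\in V_h\otimes S_n,\ v\in W_h\otimes S_d}|||(q_h-r,\,u_h-v)|||.$$

*The constant $\eta$ depends only on shape regularity.*

*Proof.* Theorems 3.3 and 4.4 give $\beta_h(n,d)^2\ge c_0e^{-3}$. Eliminating the flux shows that each eigenvalue of $\widehat P_S^{-1}\widehat C$ is either $1$ or $\frac12(1\pm\sqrt{1+4t})$, where $t\in[\beta_h^2,1]$ is an eigenvalue of $\widehat K^{-1}\widehat B\widehat A^{-1}\widehat B^\top$. So the saddle point form has discrete inf-sup constant at least $\eta$ in $|||\cdot|||$. By the sample-wise spectrum, its continuity constant on all finite-energy pairs is at most $(1+\sqrt5)/2$. Part (b) is then Babuška's error estimate. Passing to the norm defined by $P$ changes each constant by a factor of at most $\kappa$, which gives (a). ∎

## 6. Examples

**6.1. Low degrees.** Table 6.1 evaluates (4.6), to two significant digits, for parameters close to the most demanding ones in [15, §6]. The loss of stability is already substantial there. So is the cost of the sufficient condition (1.4), although for fixed $M$ and $\sigma$ the ratio $\dim S_n/\dim S_d$ at the least admissible $n$ tends to one as $d\to\infty$.

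**Table 6.1.** *Equal-order constants and stable flux degrees for $\sigma=1$ and $M=5$.*

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $1/\Phi_{d,d}(1)$ | 7.1 | 18 | 41 | 89 |
| least $n$ satisfying (1.4) | 3 | 5 | 7 | 8 |
| $\dim S_d$ | 6 | 21 | 56 | 126 |
| $\dim S_n$ | 56 | 252 | 792 | 1,287 |

**6.2. Divergence with deterministic data.** A small inf-sup constant need not affect a particular solution. In the following example it does.

Let $D=(0,2)\times(0,1)$, $M=1$ and $f=0$. Prescribe $u=1$ at $x_1=0$, $u=0$ at $x_1=2$, and no flow on the other two sides. Take the piecewise constant coefficient

$$T^{-1}=1\quad(x_1<1),\qquad T^{-1}=H(\xi):=e^{-\sigma\xi-\sigma^2/2}\quad(x_1>1).$$

**Theorem 6.1.** *For this problem let $\sigma^2>\pi$, and fix any mesh aligned with the line $x_1=1$. The equal-order pressures satisfy*

$$\limsup_{d\to\infty}\ d^{-1/2}\log\|u_h-u_{hd}\|_K\ \ge\ \sigma-\pi/\sigma\ >\ 0.$$

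*Proof.* The exact flux is $(F,0)$, where $F=1/(1+H)$. The exact pressure is piecewise linear in $x_1$, with values $1,\,1-F,\,0$ at $x_1=0,1,2$. The finite element solution consists of this flux and the elementwise averages of this pressure. Substitution shows that the SG solution has the same form, with $F$ replaced by the solution $F_d\in S_d$ of $\Pi_d((1+H)F_d)=1$.

Thus $u_h-u_{hd}=(F_d-F)\phi$, where $\phi$ is the elementwise average of $1-|x_1-1|$. In (2.1), test with the Raviart–Thomas interpolant $r_0$ of $(\max(x_1-1,0),0)$. It is supported in the second layer, and $b(r_0,\phi)=-1/2$. Hence, with $c>0$ independent of $d$,

$$\|u_h-u_{hd}\|_K^2\ge c\,\langle e^{\sigma\xi}(F-F_d)^2\rangle.\tag{6.1}$$

Now $F_d$ is the orthogonal projection of $F$ onto $S_d$ in $L^2(w)$, where $w=(1+H)\rho=\rho(\xi)+\rho(\xi+\sigma)$. If $p_d$ are the orthonormal polynomials for $w$, then $F_d-F_{d-1}=c_dp_d$ for some scalars $c_d$.

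The weight is even in $t=\xi+\sigma/2$, so $tp_d=\alpha_{d+1}p_{d+1}+\alpha_dp_{d-1}$ with $\alpha_d>0$. Moreover, $-w'/w=t-\frac\sigma2\tanh(\sigma t/2)$. Freud's integration by parts gives

$$\frac d{\alpha_d}=\int(p_dp_{d-1})'\,w\,d\xi=\alpha_d-\frac\sigma2\int p_dp_{d-1}\tanh(\sigma t/2)\,w\,d\xi.$$

The last integral has modulus at most one, so $\alpha_d/\sqrt d\to1$. Since $w\le2\rho$ for $\xi\ge0$, (2.3) yields

$$\langle e^{\sigma\xi}p_d^2\rangle\ge e^{(2\sigma-o(1))\sqrt d}.\tag{6.2}$$

Suppose that the assertion fails. Then (6.1), (6.2) and the triangle inequality give $|c_d|=O(e^{-\gamma\sqrt d})$ for some $\gamma>\pi/\sigma$. Polynomials are dense in $L^2(w)$ and $\rho\le w$. Therefore, for $\pi/\sigma<\gamma'<\gamma$,

$$|\langle F\psi_d\rangle|\le\|F-F_{d-1}\|_{L^2(w)}=\Big(\sum_{j\ge d}c_j^2\Big)^{1/2}=O(e^{-\gamma'\sqrt d}).$$

By (2.2), the Hermite series of $F$ converges locally uniformly in the strip $|\operatorname{Im}\xi|<\gamma'$, as in Hille's classical theorem. So $F$ extends analytically to that strip. But $F$ has a pole at $\xi=-\sigma/2+i\pi/\sigma$, a contradiction. ∎

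The flux in this example converges in energy, because $F_d\to F$ in $L^2(w)$. The coefficient is discontinuous, so Corollary 5.2 does not apply to it. Without spatial discretization, however, the two choices of degree can be compared. Inequality (6.1) remains valid in the norm $\langle(T\nabla v,\nabla v)\rangle^{1/2}$, so the equal-order pressure still diverges. Pairs satisfying (1.4) are quasi-optimal by Remark 3.4 and Brezzi's theorem. They converge, since polynomials are dense in $L^2(\cosh(\sigma\xi)\rho)$.

## 7. Conclusions

For continuous lognormal coefficients, we have determined the fine-mesh energy inf-sup constant of the SG mixed method. The equal-order pair of [15] is exponentially unstable, and no uniformly robust choice of sample-wise block-diagonal norms repairs it. On resolving meshes, the condition $\sqrt{n+1}\ge\sqrt d+\sigma$ restores quasi-optimality and uniform eigenvalue bounds. Its degree gap is sharp to leading order.

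Three questions remain open. We have not determined the gap needed on meshes that do not resolve the coefficient. Our stability proof uses the fact that $A$ is a mass matrix, so it does not extend directly to Stokes flow. Finally, Corollary 5.2 is a spectral statement: an efficient solver still requires inexpensive approximations to $\widehat A^{-1}$ and $\widehat K^{-1}$.
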